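# A short proof of the MISE expansion for polygonal distribution estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanke and Bosq studied two families of polygonal estimators of a distribution function, indexed by $p\in[0,1]$. For an iid sample whose density is supported by $[0,1]$, where it is Lipschitz and bounded away from zero, they showed that the mean integrated squared error (MISE) equals that of the empirical distribution function minus $p(1-p)/n^2$, up to $\mathcal O(n^{-3})$. We give a short proof of this theorem under the same conditions. First, both families are reduced to a single polygon. Then, the second-order term is obtained from a telescoping sum over a sample with one more observation. The proof gives an explicit bound on the remainder for every $n\ge2$.

*Keywords:* Polygonal estimator, Mean integrated squared error, Spacings, Exchangeability. *MSC:* 62G05, 62G30, 62G20.

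## 1. Introduction

The empirical distribution function $F_n$ is a step function, even when the distribution function $F$ to be estimated has a density $f$. Kernel smoothing (Azzalini, 1981; Jones, 1990) and Bernstein polynomials (Babu et al., 2002) give continuous estimators, at the price of a bandwidth or a degree to select. Linear interpolation between the observations avoids this selection.

Read (1972) studied one such interpolation. He showed that, for given $F$ and large $n$, it dominates $F_n$ for the squared error integrated with respect to $F$. Blanke and Bosq (2018) introduced two families $G_n^{(1,p)}$ and $G_n^{(2,p)}$, $p\in[0,1]$, for a known and an unknown support respectively. Their main result (Theorem 3.6; we use the numbering of their preprint) concerns iid observations with a density supported by $[0,1]$, Lipschitz and bounded away from zero on this interval. It states that, for $j=1,2$,

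$$
\mathbb E\int_{-\infty}^{\infty}\big(G_n^{(j,p)}(t)-F(t)\big)^2\,dt=\frac1n\int_0^1F(t)\big(1-F(t)\big)\,dt-\frac{p(1-p)}{n^2}+\mathcal O\Big(\frac1{n^3}\Big).
$$

Their proof, the only one known to us, expands the square around $F_n$ and splits the cross term into two parts, each in general of order $1/n$. These parts are evaluated with the joint density of consecutive order statistics and with two-term expansions for the extreme ones. Most of the resulting terms then cancel. The second family needs a further computation.

We keep from that proof the expansion around $F_n$ and the integration between consecutive observations, but we use none of its results. Two remarks replace the computations. First, since $F_n$ is unbiased, $p$ can be removed from the cross term, which then reduces to a sum of products of spacings. Next, this sum is the mean length of the interval in which an additional observation falls, and exchangeability turns it into a telescoping sum. Adding an observation in this way is a classical device, used for instance by Efron (1965) for random convex hulls. The only property of order statistics that we quote is the law of a uniform spacing.

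Section 2 recalls the estimators and compares them with a reference polygon. The expansion is proved in Section 3 (Theorem 3.4). Section 4 discusses the remainder and the smoothness condition.

## 2. Polygonal distribution estimators

**2.1. Definition.** Let $X_1,\dots,X_n$, $n\ge2$, be iid with distribution function $F$ and density $f$ vanishing outside $[0,1]$. Write $X_1^*<\dots<X_n^*$ for the ordered sample (ties have probability zero), and set $X_0^*=0$, $X_{n+1}^*=1$. For $k=0,\dots,n$, the cell $J_k=[X_k^*,X_{k+1}^*)$ has length and probability

$$
\Delta_k=X_{k+1}^*-X_k^*,\qquad S_k=F(X_{k+1}^*)-F(X_k^*).
$$

On $J_k$ we have $F_n=k/n$, and we denote by $\theta(t)=(t-X_k^*)/\Delta_k$ the relative position of $t$ in its cell. For $p\in[0,1]$, the *reference polygon* is

$$
P_n^{(p)}(t)=F_n(t)+\frac{\theta(t)-p}{n},\qquad 0\le t<1. \tag{1}
$$

The two estimators of Blanke and Bosq are both equal to $P_n^{(p)}$ on $[X_1^*,X_n^*)$. The first one is completed by segments ending at $(0,0)$ and $(1,1)$:

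$$
G_n^{(1,p)}=\frac{(1-p)\theta}{n}\ \text{ on } J_0,\qquad G_n^{(1,p)}=1-\frac{p(1-\theta)}{n}\ \text{ on } J_n,
$$

with the value $0$ for $t<0$ and $1$ for $t\ge1$. The second one prolongs the two outer segments until they reach the levels $0$ and $1$:

$$
G_n^{(2,p)}(t)=\begin{cases}\max\Big(0,\ \dfrac{1-p}{n}-\dfrac{X_1^*-t}{n\Delta_1}\Big), & t<X_1^*,\\[3mm] \min\Big(1,\ 1-\dfrac pn+\dfrac{t-X_n^*}{n\Delta_{n-1}}\Big), & t\ge X_n^*.\end{cases}
$$

Integrals written without a variable are with respect to Lebesgue measure.

**2.2. Properties.** The definitions give

$$
\big|P_n^{(p)}-F_n\big|\le\frac1n\ \text{ on }[0,1),\qquad \big|G_n^{(j,p)}-F_n\big|\le\frac1n\ \text{ on }\mathbb R,\quad j=1,2. \tag{2}
$$

As the $F(X_i)$ are iid and uniform on $[0,1]$, the variables $S_0,\dots,S_n$ are uniform spacings. Each of them therefore has the density $n(1-s)^{n-1}$ on $[0,1]$ (see Pyke, 1965, or David and Nagaraja, 2003, Section 6.4). Hence, for integers $m\geq1$,

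$$
\mathbb E\,S_k^m=\frac{m!}{(n+1)\cdots(n+m)}\le\frac{m!}{n^m}. \tag{3}
$$

If $f\ge c_0>0$ on $[0,1]$, we also have

$$
\Delta_k\le S_k/c_0\qquad\text{and}\qquad c_0\le1. \tag{4}
$$

These bounds are enough to treat the two families at once.

**Lemma 2.1.** *If $f\ge c_0>0$ on $[0,1]$, then for $j=1,2$ and $p\in[0,1]$,*

$$
\Big|\,\mathbb E\int_{-\infty}^{\infty}\big(G_n^{(j,p)}-F\big)^2-\mathbb E\int_0^1\big(P_n^{(p)}-F\big)^2\Big|\le\frac{23}{c_0n^3}.
$$

*Proof.* The integrands coincide on $[X_1^*,X_n^*)$.

For $k\in\{0,n\}$, we have $|F_n-F|\le S_k$ on $J_k$. By (2), both integrands lie between $0$ and $(S_k+1/n)^2$ on this cell. So, by (3) and (4), each of the two cells contributes at most

$$
\frac1{c_0}\,\mathbb E\Big[S_k\Big(S_k+\frac1n\Big)^2\Big]\le\frac{6+4+1}{c_0n^3}=\frac{11}{c_0n^3}.
$$

Outside $[0,1]$, we have $G_n^{(1,p)}=F_n=F$. There, $G_n^{(2,p)}$ differs from $F$ by at most $1/n$, and only on a set of measure at most $(1-p)\Delta_1+p\Delta_{n-1}$. The expectation of this measure is at most $1/(c_0n)$, which gives a last contribution of at most $1/(c_0n^3)$. □

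## 3. Mean integrated squared error

We work under the conditions of Blanke and Bosq.

**Assumption 3.1.** *The density $f$ vanishes outside $[0,1]$ and, for positive constants $c_0$ and $c_1$:*

*(i) $f$ is continuous on $[0,1]$ and $f\ge c_0$ on this interval;*

*(ii) $|f(x)-f(y)|\le c_1|x-y|$ for all $x,y\in(0,1)$.*

**3.1. A sum of spacings.** The following lemma provides the constant in the second-order term.

**Lemma 3.2.** *Under Assumption 3.1-(i), the sum $T_n=\sum_{k=0}^n\Delta_kS_k$ satisfies*

$$
0\le\frac2n-\mathbb E\,T_n\le\frac{4}{c_0n^2}.
$$

*Proof.* Let $X_{n+1}$ be a further independent observation with density $f$. Denote by $Y_1<\dots<Y_{n+1}$ the ordered values of $X_1,\dots,X_{n+1}$, and set $Y_0=0$, $Y_{n+2}=1$. For $i=1,\dots,n+1$, let $L_i$ be the distance between the two neighbours of $X_i$, that is, $L_i=Y_{r+1}-Y_{r-1}$ when $X_i=Y_r$.

Given $X_1,\dots,X_n$, the point $X_{n+1}$ falls in $J_k$ with probability $S_k$, and then $L_{n+1}=\Delta_k$. Thus $\mathbb E\,T_n=\mathbb E\,L_{n+1}$. By exchangeability, all the $L_i$ have the same mean, so

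$$
(n+1)\,\mathbb E\,T_n=\mathbb E\sum_{r=1}^{n+1}(Y_{r+1}-Y_{r-1})=2-\delta_n,\qquad \delta_n=\mathbb E\,Y_1+\mathbb E\,(1-Y_{n+1}).
$$

Since $Y_1\le\Delta_0$ and $1-Y_{n+1}\le\Delta_n$, relations (3) and (4) give $0\le\delta_n\le2/(c_0n)$. The result follows from $c_0\le1$ and

$$
\frac2n-\mathbb E\,T_n=\frac{2}{n(n+1)}+\frac{\delta_n}{n+1}.\qquad\square
$$

**3.2. Expansion of the MISE.** We now compute the error of the reference polygon.

**Proposition 3.3.** *Under Assumption 3.1, for all $p\in[0,1]$,*

$$
\Big|\,\mathbb E\int_0^1\big(P_n^{(p)}-F\big)^2-\frac1n\int_0^1F(1-F)+\frac{p(1-p)}{n^2}\Big|\le\Big(\frac1{c_0}+\frac{3c_1}{c_0^3}\Big)\frac1{n^3}.
$$

*Proof.* For a bounded measurable function $g$, a change of variable gives

$$
\int_{J_k}g(\theta(t))\,dt=\Delta_k\int_0^1g(s)\,ds. \tag{5}
$$

In particular, as the $\Delta_k$ add up to $1$, we have $\int_0^1(\theta-p)^2=\frac13-p(1-p)$.

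By (1), $P_n^{(p)}-F=(F_n-F)+(\theta-p)/n$. We square this relation and recall that $F_n(t)$ has mean $F(t)$ and variance $F(t)(1-F(t))/n$. Since $\mathbb E\int_0^1(F_n-F)=0$, we may replace $p$ by $\frac12$ in the cross term:

$$
\mathbb E\int_0^1\big(P_n^{(p)}-F\big)^2=\frac1n\int_0^1F(1-F)+\frac{\frac13-p(1-p)}{n^2}+\frac2n\,\mathbb E\int_0^1\big(\theta-\tfrac12\big)(F_n-F). \tag{6}
$$

Next, we compare $F$ with its chord on $J_k$:

$$
F(t)=F(X_k^*)+S_k\,\theta(t)+e(t),\qquad e(t)=\int_{X_k^*}^t\Big(f(u)-\frac{S_k}{\Delta_k}\Big)\,du.
$$

The ratio $S_k/\Delta_k$ is the average of $f$ over $J_k$, so Assumption 3.1-(ii) gives $|e|\le c_1\Delta_k^2$ on $J_k$. On this cell, $F_n-F$ is a constant minus $S_k\theta+e$. We apply (5) with

$$
\int_0^1\big(s-\tfrac12\big)\,ds=0,\qquad\int_0^1s\big(s-\tfrac12\big)\,ds=\frac1{12},\qquad\int_0^1\big|s-\tfrac12\big|\,ds=\frac14,
$$

and sum over $k$ to get

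$$
\int_0^1\big(\theta-\tfrac12\big)(F_n-F)=-\frac{T_n}{12}-\rho_n,\qquad \rho_n=\int_0^1\big(\theta-\tfrac12\big)e,\qquad|\rho_n|\le\frac{c_1}4\sum_{k=0}^n\Delta_k^3.
$$

Thus (6) becomes

$$
\mathbb E\int_0^1\big(P_n^{(p)}-F\big)^2=\frac1n\int_0^1F(1-F)-\frac{p(1-p)}{n^2}+\frac1{6n}\Big(\frac2n-\mathbb E\,T_n\Big)-\frac2n\,\mathbb E\,\rho_n. \tag{7}
$$

By Lemma 3.2, the third term on the right lies between $0$ and $1/(c_0n^3)$. By (3) and (4),

$$
\mathbb E\sum_{k=0}^n\Delta_k^3\le\frac{6}{c_0^3(n+2)(n+3)},
$$

so the last term is at most $3c_1/(c_0^3n^3)$ in absolute value. □

Adding the bounds of Lemma 2.1 and Proposition 3.3 proves the theorem of Blanke and Bosq, with an explicit remainder.

**Theorem 3.4.** *Under Assumption 3.1, for $j=1,2$, all $p\in[0,1]$ and all $n\ge2$,*

$$
\mathbb E\int_{-\infty}^{\infty}\big(G_n^{(j,p)}(t)-F(t)\big)^2\,dt=\frac1n\int_0^1F(t)\big(1-F(t)\big)\,dt-\frac{p(1-p)}{n^2}+r_n^{(j,p)},
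$$

*where*

$$
\big|r_n^{(j,p)}\big|\le\Big(\frac{24}{c_0}+\frac{3c_1}{c_0^3}\Big)\frac1{n^3}.
$$

In particular, for $p\in(0,1)$, both estimators have a smaller MISE than $F_n$ as soon as $np(1-p)>24/c_0+3c_1/c_0^3$. We have not tried to optimize the constants.

## 4. Discussion

Relation (6) explains the form of the gain. Adding $(\theta-p)/n$ to $F_n$ costs $\big(\frac1{12}+(p-\frac12)^2\big)/n^2$, while the cross term saves about $1/(3n^2)$, whatever $p$ and $f$. The net gain is $p(1-p)/n^2$. We close with two complements, which are not used in the proof above.

The order $n^{-3}$ of the remainder cannot be improved in general. Take the uniform law on $[0,1]$, with $j=1$ and $p=0$. Then $\rho_n=0$ and $\mathbb E\,T_n=2/(n+2)$, so the last two terms of (7) add up to $2/(3n^2(n+2))$. On $[0,1)$, the estimator differs from $P_n^{(0)}$ only on $J_n$, where $G_n^{(1,0)}-F=(1-\theta)S_n$ and $P_n^{(0)}-F=(1-\theta)S_n+\theta/n$. By (5) and (3),

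$$
r_n^{(1,0)}=\frac{2}{3n^2(n+2)}-\mathbb E\Big(\frac{S_n}{3n^2}+\frac{S_n^2}{3n}\Big)=-\frac1{3n(n+1)(n+2)}.
$$

The smoothness of $f$ is used only to bound $\rho_n$, and it can be weakened. Suppose that $f$ vanishes outside $[0,1]$, that $f\ge c_0>0$ on $[0,1]$, and that $f$ has finite total variation $V$ there; jumps are allowed. Take $f$ right-continuous and let $\mu$ be its variation measure on $(0,1)$. Then $|e|\le\Delta_k\,\mu(J_k)$ on $J_k$, so

$$
|\rho_n|\le\frac14\int\Delta(t)^2\,\mu(dt),
$$

where $\Delta(t)$ is the length of the cell containing $t$. For fixed $t$, let $A$ and $B$ be the $F$-measures of the parts of this cell to the left and to the right of $t$. Each of them exceeds $u\in(0,1)$ only if a fixed interval of $F$-measure $u$ contains no observation, an event of probability $(1-u)^n$. Hence $\mathbb E A^2$ and $\mathbb E B^2$ are at most $2/n^2$, and

$$
\mathbb E\,\Delta(t)^2\le\frac{\mathbb E\,(A+B)^2}{c_0^2}\le\frac{8}{c_0^2n^2}.
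$$

Theorem 3.4 therefore holds for such densities, with $4V/c_0^2$ in place of $3c_1/c_0^3$.
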